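# SAME GAUGE, EVERY SMOOTH SCORE: STEP-DEPENDENT, TRAINING-FREE ORDER LIFTING FOR PROBABILITY-FLOW ODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $s$ be the score of a probability path and $A$ a skew-symmetric matrix field. Adding $As+\nabla\cdot A$ to the probability-flow ODE changes no marginal and requires no further score evaluation. Such *gauges* are known to raise the order of a fixed solver on Gaussian and rotation-invariant paths, where they are computed from the path. We show that neither symmetry nor knowledge of the data is needed. Fix a smooth noise schedule, an order $k$, and a consistent Runge–Kutta method with nodes in $[0,1]$, in dimension $d\ge2$; for $d=2$, assume that the method is explicit. For every large number $N$ of uniform steps, we construct one field $A_N$, independent of the score, with which the method has error $O(N^{-k})$. This holds for every smooth Lipschitz score model with polynomially growing derivatives, whether exact or learned. In particular, Euler's method attains any prescribed order in Wasserstein distance and total variation for all Gaussian-smoothed, compactly supported data at once. The field $A_N$ and its first spatial derivatives can be kept below any positive power of $N$. The result is asymptotic: $A_N$ depends on $N$, it oscillates rapidly, and the constants are large.

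## 1 INTRODUCTION

A diffusion sampler integrates an ODE whose velocity $v$ is built from a score model $s$ (Song et al., 2021). If $s=\nabla\log p_t$, then every field

$$w=v+As+\nabla\cdot A,\qquad A^\top=-A,\tag{1}$$

transports the same densities $p_t$. Anonymous (2027) showed that the choice of gauge nevertheless affects discretization. On rotation-invariant scaling paths, a suitable rotation gains one distributional order, or two for symmetric solvers. Their guarantees require a linear flow, and they leave open the case of nonlinear flows with approximate scores.

An existence theorem for each separate path would settle only part of that question, since finding the gauge could be as hard as sampling. We therefore reverse the quantifiers. Can $A$ be chosen *before* the score is known?

There is reason to doubt it. On the path $p_t=\mathcal N(0,(2-t)I)$, Euler's method contracts too slowly, and a rotation can only lengthen its output. No spatially constant $A$ helps, even one chosen for this path.

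A two-dimensional calculation shows what changes when $A$ varies in space. The field $u(y)=(\sin y_2,\sin y_1)$ is the divergence of a periodic skew matrix. Take an Euler step along $\zeta u$ and then one along $-\zeta u$. The exact flows would cancel, but the numerical steps give

$$y\longmapsto y+\zeta^2\nabla(\cos y_1\cos y_2)+O(\zeta^3).\tag{2}$$

The solver has turned two divergence-free motions into a gradient motion. Compressible motions, in turn, can multiply numbers. For constants $a$ and $b$,

$$[\,a\cos y_1\,\partial_1,\ b\sin y_1\,\partial_1\,]=ab\,\partial_1.\tag{3}$$

We run such motions at a wavelength slightly larger than the step size. The position of a particle within one wavelength then acts as a memory. The term $As$ writes score values into it, and commutators combine them into the polynomials that cancel the truncation error. The main difficulty is that these operations are carried out by the same inaccurate solver, so they must also cancel their own errors.

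Our results hold for smooth Lipschitz scores with polynomially growing derivatives, on uniform grids.

- For every consistent explicit Runge–Kutta (RK) method with nodes in $[0,1]$, every $d\ge2$ and every $k$, a step-dependent gauge gives order $k$ for all such scores simultaneously. Implicit methods are included when $d\ge3$. The gain holds for the endpoints of individual samples, and hence for their law.
- The score need not be a gradient or satisfy any evolution equation. For explicit methods, nonsmooth score errors of uniform size $\delta\le N^{-\varepsilon}$ cost only $O(N^\varepsilon\delta)$, where $\varepsilon>0$ is prescribed.
- Spatial dependence of $A$ is necessary for Euler. The same construction can also make the solver converge to a different ODE, so marginal preservation alone does not make a step-dependent gauge safe.

## 2 FORMULATION AND BACKGROUND

### 2.1 SCORES, GAUGES AND SOLVERS

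Sampling time runs over $[0,1]$. The base velocity is

$$v(t,x)=\alpha(t)x+\beta(t)s(t,x),\qquad x\in\mathbb R^d,\tag{4}$$

where the *schedule* $(\alpha,\beta)$ is smooth near $[0,1]$. We call $s$ *admissible* if, uniformly for $t$ near $[0,1]$, it is smooth, $\nabla_xs$ is bounded, and each derivative in $(t,x)$ grows at most polynomially in $x$. Let $\Phi^s$ be the exact flow map of (4) from time $0$ to time $1$.

This class contains the exact scores of the usual paths with a positive final noise level. Let $p_t$ be the density of $m_tY+\sigma_tZ$, where $Y$ is bounded, $Z$ is an independent standard Gaussian, and $m_t,\sigma_t$ are smooth and positive. Then

$$s=\frac{m_t\,\mathbb E[Y\mid m_tY+\sigma_tZ=x]-x}{\sigma_t^2},\qquad \alpha=\frac{\dot m}{m},\qquad \beta=\sigma^2\frac{\dot m}{m}-\sigma\dot\sigma.\tag{5}$$

Derivatives of the conditional mean are polynomials in $x$ and in bounded conditional moments. Its spatial Jacobian is a multiple of the conditional covariance. Hence $s$ is admissible.

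In (1) we use the convention $(\nabla\cdot A)_i=\sum_j\partial_jA_{ij}$. For an exact score, antisymmetry gives

$$\nabla\cdot\big(p_t(As+\nabla\cdot A)\big)=\sum_{i,j}\partial_i\partial_j(p_tA_{ij})=0.\tag{6}$$

An *RK method* will always have real coefficients, weights satisfying $\sum_i b_i=1$, and nodes $c_i\in[0,1]$. Given $A_N$, we write $\Psi_N^s$ for the map obtained by applying $N$ steps of size $h=1/N$ to (1) with $A=A_N$. Each stage evaluates $s$ once, as it does without the gauge.

### 2.2 RELATED WORK

The skew form (1) is standard in nonreversible sampling (Ma et al., 2015), and Horvat & Pfister (2024) studied gauge freedom in diffusion models. Anonymous (2027) proved the order gains described above and fitted corrections of the form (1) to pretrained models. Obzherin & Khrulkov (2026a;b) give sufficient conditions for higher marginal order and characterize exact steps on affine paths. They note that their conditions are not a general existence theorem. Hines (2026) treats Gaussian contraction. Both Obzherin & Khrulkov (2026b) and Hines (2026) allow step-dependent gauges, as we do. In all these works on order, the gauge is computed from the path or fitted to it. We know of no earlier gauge that raises the order for all smooth scores.

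High order is available if the solver may be changed (Lu et al., 2022; Gatmiry et al., 2026). Varying real Euler step sizes cannot give order two, although complex ones can (George et al., 2021). Here the update rule and the real, uniform grid stay fixed.

The proof adapts several known ideas:

- We use modified equations (Hairer et al., 2006) and the observation of Feng & Shang (1995) that a stability function obstructs volume preservation.
- Beauchard et al. (2024) derive high-order compositions from controllability.
- Quantum control uses imperfect pulses that correct their own errors (Khodjasteh et al., 2010).
- Multiplication by commutators appears in Ben-Or & Cleve (1992), and our differencing in frequency follows the differentiators of Billig & Futorny (2016).

## 3 TRAINING-FREE GAUGE CONTROL FOR NONLINEAR FLOWS

### 3.1 ARBITRARY ORDER FOR A FIXED SOLVER

**Theorem 1.** *Let $d\ge2$. Fix a schedule and an RK method, explicit if $d=2$. For every integer $k\ge1$ and every $\varepsilon\in(0,\tfrac12)$, there are smooth, compactly supported skew fields $A_N$, defined for all large $N$, with*

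$$\sup_{t,x}\big(|A_N|+|\nabla_xA_N|\big)\le N^{\varepsilon}\tag{7}$$

*and the following property. For every admissible $s$ there are $C$ and $N_1$ such that*

$$\sup_{|x|\le\log N}\Big(|\Psi^s_N(x)-\Phi^s(x)|+|\nabla\Psi^s_N(x)-\nabla\Phi^s(x)|\Big)\le CN^{-k}\qquad(N\ge N_1).\tag{8}$$

*The field $A_N$ depends only on $N$, $k$, $\varepsilon$, $d$, the schedule and the method.*

The proof occupies Appendices A–D. It has three main steps.

First, we attach a fast coordinate $y=x/\ell$ to the particle. As in (2), the solver fails to preserve volume in $y$. This defect generates every trigonometric vector field, with either sign. Combining these fields with $As$ lets us move in any direction by any component of the score.

Second, we obtain derivatives of the score by finite differences and their products by (3). The spatial differences are taken over distances much larger than $\ell$. This separation makes the errors of each operation smaller than the corrections that the operations can produce.

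Third, we arrange the operations in a closed loop whose endpoint has a surjective derivative with respect to their amplitudes. Up to any fixed order, all errors form a small perturbation of one finite-dimensional equation. Score values enter only as formal symbols, so one solution of that equation serves every score.

### 3.2 DISTRIBUTIONAL CONVERGENCE

**Corollary 2.** *The gauges in Theorem 1 can be chosen so that the following also holds. Let $s$ be admissible, and let $\mu_0$ have sub-Gaussian tails and a density in $W^{1,1}(\mathbb R^d)$. Put $\widehat\mu=(\Psi_N^s)_\#\mu_0$ and $\mu=\Phi^s_\#\mu_0$. Then*

$$W_2(\widehat\mu,\mu)+\mathrm{TV}(\widehat\mu,\mu)=O(N^{-k}).\tag{9}$$

*For the exact score (5) and $\mu_0=p_0$, the modified ODE has marginals $p_t$ at all times, and $\mu=p_1$.*

The proof is in Appendix D.2. Thus, for a fixed path schedule $(m_t,\sigma_t)$, the same gauges serve every compactly supported data distribution. There is no condition on its symmetry, its spectrum or the parity of $d$.

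## 4 APPROXIMATE SCORES AND THE SCOPE OF GAUGE CONTROL

### 4.1 LEARNED AND NONSMOOTH SCORES

For a learned score, (6) can fail. Anonymous (2027) therefore separates solver error from the change in the continuous flow. We can make both small.

**Proposition 3.** *The gauges in Theorem 1 can be chosen so that the following also hold for every admissible $s$ and all large $N$.*

*(a) The exact flow map of (1) differs from $\Phi^s$ by $O(N^{-k})$, uniformly in $x$.*

*(b) If the method is explicit and $\tilde s$ is any function with $\sup|\tilde s-s|\le\delta\le N^{-\varepsilon}$, then*

$$\sup_{|x|\le\log N}|\Psi_N^{\tilde s}(x)-\Phi^s(x)|\le C\big(N^{-k}+N^\varepsilon\delta\big),$$

*where $C$ does not depend on $\tilde s$, $\delta$ or $N$.*

Part (a) uses the fact that the solver reads $A_N$ only at its stage times, so the gauge can be switched off between them. Part (b) shows that the fine oscillations do not make the sampler unstable. Both parts are proved in Appendix D.3.

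### 4.2 TWO BOUNDARIES

The first statement is a finite-step version of the linear-variance obstruction of Anonymous (2027).

**Proposition 4.** *Let $p_t=\mathcal N(0,(2-t)I)$ and $v=\frac12\nabla\log p_t$. For any skew fields $A_N$ that are constant in space, Euler's method started from $p_0$ has endpoint $W_2$ error at least $\sqrt d/(33N)$.*

Theorem 1 applies to this path. The obstruction therefore comes from the linear gauge family.

**Proposition 5.** *Let $(\tilde\alpha,\tilde\beta)$ be a second smooth schedule. Theorem 1 remains true, for different gauges, if $\Phi^s$ is replaced by the flow map of $\tilde\alpha x+\tilde\beta s$ while the base velocity (4) is kept.*

For example, the sampler can converge to the identity map although every field that it integrates transports $p_0$ exactly to $p_1$. Comparing a step-dependent gauge with an accurate integration of the same field is therefore informative even for exact scores. Both propositions are proved in Appendix D.4.

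## 5 CONCLUSION AND LIMITATIONS

For admissible scores in dimension at least two, the order of an explicit RK method places no limit on the order attainable with step-dependent gauges. The gauge needs no training, no additional score evaluations and no additional state.

The result concerns $N\to\infty$ with $d$ and $k$ fixed. Our construction needs very large $N$, and we claim no gain at practical budgets. The gauge oscillates on nearly the scale of the grid, and intermediate steps need not have order $k$. We do not treat a vanishing final noise level, nonuniform grids or implicit methods in dimension two. Finding short gauge sequences for small $k$ remains open.

## REFERENCES

Anonymous. Same marginals, different errors: Gauge control for probability-flow ODEs. Under review at ICLR, 2027.

K. Beauchard, A. Busnot Laurent, and F. Marbach. Control theory and splitting methods. arXiv:2407.02127, 2024.

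M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 1992.

Y. Billig and V. Futorny. Classification of irreducible representations of Lie algebra of vector fields on a torus. *Journal für die reine und angewandte Mathematik*, 720, 2016.

W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 117, 1939.

K. Feng and Z. Shang. Volume-preserving algorithms for source-free dynamical systems. *Numerische Mathematik*, 71, 1995.

K. Gatmiry, S. Chen, and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

J. D. George, S. Y. Jung, and N. M. Mangan. Walking into the complex plane to "order" better time integrators. arXiv:2110.04402, 2021.

E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, 2nd edition, 2006.

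C. L. Hines. Gauge freedom as a numerical design variable in generative dynamics. arXiv:2612.26990, 2026.

C. Horvat and J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. In *ICLR*, 2024.

K. Khodjasteh, D. A. Lidar, and L. Viola. Arbitrarily accurate dynamical control in open quantum systems. *Physical Review Letters*, 104:090501, 2010.

C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li, and J. Zhu. DPM-Solver: A fast ODE solver for diffusion probabilistic model sampling in around 10 steps. In *NeurIPS*, 2022.

Y.-A. Ma, T. Chen, and E. B. Fox. A complete recipe for stochastic gradient MCMC. In *NeurIPS*, 2015.

E. Obzherin and V. Khrulkov. Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026a.

E. Obzherin and V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026b.

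Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021.

## A TWO-SCALE EXPANSIONS

This appendix sets up the expansions. Appendix B produces the basic motions, Appendix C combines them into an accurate block of steps, and Appendix D proves the global statements.

### A.1 SCALES AND PROGRAMS

Integers $r\ge2$ and $q\ge r+6$ will be fixed later. For large $N$, define

$$\eta^{-1}=\lfloor N^{1/(q+6+r)}\rfloor,\qquad \ell=\eta^q,\qquad h=\varrho\,\eta^{q+6+r},$$

so that $\varrho\in[\frac12,1]$. We cut off $s,\alpha,\beta$ outside a neighborhood of $[0,1]$, so they are defined for all $t$.

The fast coordinate is $y=x/\ell+\phi$. The *phase* $\phi\in\mathbb R^d$ is a constant that we may change between steps. Such a change does not move the particle; it only shifts the pattern used in later gauges. We regard $(t,x,y)$ as independent variables and put

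$$T=\eta^{q+6}\partial_t,\qquad P_i=\eta^{q-6}\partial_{x_i},\qquad D_i=\partial_{y_i}+\ell\partial_{x_i}=\partial_{y_i}+\eta^6P_i.$$

These fields commute. A physical velocity $\ell F$ corresponds to $F\cdot D=\sum_iF_iD_i$.

Since $\sum_ib_i=1$, there is $c_*\in[0,1)$ such that the weights of the stages with $c_i\equiv c_*\pmod1$ have a nonzero sum $b_*$. We use three operations.

1. An *idle step* is one RK step with $A=0$.
2. A *phase shift* is $y\mapsto y\pm\eta\mathbf e_i$.
3. A *pulse* consists of two RK steps, starting at time $t$, in which $A$ vanishes at every stage time except $t+(1+c_*)h$. No other step reads this time. There we set

$$hA=\ell^2\zeta\,g(x)\kappa(y)\qquad\text{or}\qquad hA=\ell\zeta B.\tag{10}$$

In (10), $g\in\{1,x_1,\dots,x_d\}$, $\kappa$ is a skew matrix of trigonometric polynomials, and $B$ is a constant skew matrix. The amplitude is $\zeta=f\eta^m$, where $m\ge1$ and $f$ is a smooth function of $\varrho$ and of finitely many positive parameters $\theta$.

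Each step is a unit RK step for the field

$$\varrho\eta^rT+\big(\varrho\eta^{r+6}v+\zeta U_0+\zeta\ell U_1\big)\cdot D.\tag{11}$$

The last two terms are present only at the active stages, and

$$(U_0,U_1)=\big(g\,\nabla\cdot\kappa,\ \kappa(gs+\nabla g)\big)\qquad\text{or}\qquad (U_0,U_1)=(Bs,0).$$

All stages preserve $y-x/\ell$. Restricting to $y=x/\ell+\phi$ therefore recovers the sampler exactly.

A *program* is built from these operations by a fixed finite number of concatenations and repetitions. A repetition runs a program $\eta^{-j}$ times, for an integer $j\geq0$. We use it only under the hypothesis of Lemma 6(c).

### A.2 LOGARITHMS OF PROGRAMS

Let $\mathcal C$ be the ring of smooth functions of $(t,\varrho,\theta)$. Let $\mathcal A$ be the $\mathcal C$-algebra generated by $\cos y_j$, $\sin y_j$, $x_j$ and formal symbols for the derivatives $\partial_t^a\partial_x^\gamma s_j$. A *formal field* is a vector field in $(t,x,y)$ with coefficients in $\eta\mathcal A[[\eta]]$. Truncating it and substituting a score gives an actual field. We write products of maps in chronological order, so that $e^Xe^Y$ follows $X$ first.

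Write $F=\widetilde O(\eta^K)$ if, for every $c$, the function $F$ and each of its derivatives are bounded by $C\eta^K|\log\eta|^C$ on $|x|\le|\log\eta|^c$. The constant may depend on $s$, $c$ and the derivative. It must be uniform for $(\varrho,\theta)$ in compact sets.

A family of maps has *logarithm* $Y$ if, for every admissible $s$ and every $K$, it differs by $\widetilde O(\eta^K)$ from the time-one flow of $Y$ truncated modulo $\eta^K$. The formal field $Y$ is the same for all $s$.

**Lemma 6.**

*(a) Each of the three operations has a logarithm.*

*(b) The logarithm of a concatenation is given by the Baker–Campbell–Hausdorff (BCH) series.*

*(c) If $\log W$ is divisible by $\eta^{j+1}$, then repeating $W$ a total of $\eta^{-j}$ times gives logarithm $\eta^{-j}\log W$.*

*(d) The consecutive segments of operations in a program are uniformly $\mathrm{id}+\widetilde O(\eta)$.*

*Proof.* The field (11) is $\widetilde O(\eta)$, so implicit stage equations are contractions. Taylor's theorem expands each operation to every order, with coefficients in $\mathcal A$ and leading term the identity. Polynomial growth bounds the remainders. Matching this expansion with that of a flow, one power of $\eta$ at a time, gives (a). Composing expansions gives (b).

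For (c), let $V$ be the flow of $\log W$ truncated modulo $\eta^{K+j}$. Both $V$ and $W$ are $\mathrm{id}+\widetilde O(\eta^{j+1})$. By the chain rule and the discrete Grönwall inequality, their first $\eta^{-j}$ iterates are uniformly $\mathrm{id}+\widetilde O(\eta)$. The difference of the last iterates telescopes into $\eta^{-j}$ terms of size $\widetilde O(\eta^{K+j})$.

Part (d) follows by induction on the construction. A segment of a repetition consists of a partial iterate and at most two segments of the repeated program. □

### A.3 REMAINDERS

We call the expressions

$$\cos y_j,\qquad \sin y_j,\qquad x_j,\qquad T^aP^\gamma s_j$$

*letters*. In particular, $s_j$ is a letter. For $a\ge1$, let $\mathcal R_a$ consist of the formal fields $cT+F\cdot D$ with the following two properties.

- The series $c$ is divisible by $\eta^a$, and its coefficients depend only on $\varrho$.
- Each $F_i$ is an $\eta$-adically convergent sum of terms $f\eta^j\mathfrak m$, where $f\in\mathcal C$, $\mathfrak m$ is a product of $e\ge0$ letters, and $j\ge e+a$.

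The powers of $\eta$ inside a letter are not counted in $j$. None of $T,P_i,D_i,\partial_{y_i}$ increases $e$ or decreases $j$. Bracketing with them therefore preserves $\mathcal R_a$, and

$$[\mathcal R_a,\mathcal R_{a'}]\subset\mathcal R_{a+a'}.\tag{12}$$

We write $Y+\mathcal R_a$ for $Y$ plus some element of $\mathcal R_a$.

A *polynomial field* is a field $F\cdot D$ whose components are real polynomials in the letters, $\eta$ and $\ell$. Polynomial fields form a Lie algebra. For each of them, $\eta^mF\cdot D\in\mathcal R_{m-C}$ when $m>C$. Here and in Appendix B, $C$ is independent of $m$, $r$ and $q$.

By the Taylor expansion in Lemma 6, each term in the logarithm of a step or pulse is a multilinear differential expression in the four summands of (11). Its spatial derivatives are the $D_i$, and each time derivative comes as a factor $\varrho\eta^rT$. Every summand except $\zeta U_0\cdot D$ lies in $\mathcal R_{r-C}$. For large $m$ and $r$, a pulse therefore satisfies

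$$\log(\text{pulse})=\sum_{j\ge1}\zeta^jX_j+\mathcal R_{r-C},\qquad X_1=b_*U_0\cdot D.\tag{13}$$

Here $X_j$ is a polynomial field with at most $Cj$ letters in each term.

When $g=1$, we write $X_j=X_j[\kappa]$. These fields are trigonometric. After identifying $D$ with $\partial_y$, their series is the logarithm of the *reduced pulse* on the torus, in which the active stages see $\zeta\nabla\cdot\kappa$ and all other stages see zero.

In the logarithm of an idle step, each term other than $\varrho\eta^rT$ contains $v$. Such a term with $j$ factors has at most $j$ letters and a factor $\eta^{rj+6}$. Repeating the idle step $\eta^{-r}$ times thus gives a program, the *wait*, with

$$\log(\text{wait})=\varrho T+\mathcal R_2.\tag{14}$$

## B ATTAINABLE FIELDS

Call a polynomial field $X$ *attainable* if, for all integers $m,a\ge1$, there is a program with parameter $\theta>0$ whose logarithm is

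$$\theta\eta^mX+\mathcal R_a$$

for all sufficiently large $r$ and all $q\ge r+6$. Let $\mathcal V$ be the set of $X$ for which both $X$ and $-X$ are attainable.

### B.1 SUMS AND BRACKETS

We will use the following criterion. Suppose that $j\ge1$ and $C$ are fixed and that, for every large $m$, some program has logarithm

$$\theta\eta^{jm}X+\mathcal R_{(j+1)m-C}\tag{15}$$

for all large $r$. Then $X$ is attainable. Indeed, repeating the program $\eta^{m_0-jm}$ times gives $\theta\eta^{m_0}X+\mathcal R_{m_0+m-C}$, and $m$ is arbitrarily large.

**Lemma 7.** *Let $Y_1,\dots,Y_l$ be attainable, and let $m_i,a\ge1$ and $\theta_i>0$. For large $r$, some program has logarithm $\sum_i\theta_i\eta^{m_i}Y_i+\mathcal R_a$. Moreover, $\mathcal V$ is a real Lie algebra.*

*Proof.* Concatenate programs with logarithms $\theta_i\eta^{m_i+m}Y_i+\mathcal R_{2m}$. By (12), the result has logarithm $\eta^m\sum_i\theta_i\eta^{m_i}Y_i+\mathcal R_{2m-C}$. Repeat it $\eta^{-m}$ times, with $m$ large. This proves the first claim and shows that $\mathcal V$ is a vector space.

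For $X,Y\in\mathcal V$, concatenate programs for $X,Y,-X,-Y$, with amplitudes $\sqrt\theta\,\eta^m$ and remainders in $\mathcal R_{3m}$. The logarithm is $\theta\eta^{2m}[X,Y]+\mathcal R_{3m-C}$, so (15) applies. Exchanging $X$ and $Y$ gives the other sign. □

### B.2 TRIGONOMETRIC FIELDS

**Lemma 8.** *Every field $F(y)\cdot D$ with trigonometric polynomial components belongs to $\mathcal V$.*

*Proof.* *Step 1: every $X_j[\kappa]$ belongs to $\mathcal V$.* Use induction on $j$, for all $\kappa$ at once. Take a pulse with $\zeta=\theta^{1/j}\eta^m$. By the induction hypothesis and Lemma 7, we can follow it with a program whose logarithm is

$$-\sum_{i<j}\zeta^iX_i[\kappa]+\mathcal R_{(j+1)m}.$$

For $j=1$ this program is empty. By (12) and (13), the concatenation has the form (15) with $X=X_j[\kappa]$. Thus $X_j[\kappa]$ is attainable.

Write $X_j[\kappa]=F(y)\cdot D$. Translating $\kappa$ translates $F$. Replacing $\kappa(y)$ by $\kappa(-y)$ replaces $F(y)$ by $-F(-y)$, which has the opposite mean. Hence the translates of these two fields over a sufficiently fine finite subgroup of the torus sum to zero. It follows that $-X_j[\kappa]$ is a sum of attainable fields.

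*Step 2: some $X_j[\kappa]$ has nonzero divergence.* Put $e_\nu=e^{\mathrm i\nu\cdot y}$. If $\nu\ne0$ and $\xi\cdot\nu=0$, then

$$e_\nu\xi=\nabla\cdot\Big(-\mathrm i\,e_\nu\frac{\xi\nu^\top-\nu\xi^\top}{|\nu|^2}\Big).$$

So every divergence-free trigonometric field $u$ of mean zero equals some $\nabla\cdot\kappa$. If $u(0)=0$, the reduced pulse fixes the origin and has Jacobian $Q(\zeta\nabla u(0))$ there. Here $Q$ is the product of the stability functions of the active stages in the two steps. It is rational, it satisfies $Q(z)=1+b_*z+O(z^2)$, and it is a polynomial for an explicit method.

For an explicit method, take $u=(\sin y_2,\sin y_1,0,\dots,0)$. The Jacobian determinant is $Q(\zeta)Q(-\zeta)$, a nonconstant polynomial.

For an arbitrary method and $d\ge3$, take $u_i=\sum_{j\le3,\,j\ne i}\sin y_j$ for $i\le3$, with the other components zero. The determinant is $Q(2\zeta)Q(-\zeta)^2$. Let $z_0\ne0$ be a complex zero or pole of $Q$ of least modulus. The determinant has a zero or pole at $z_0/2$, so it is not identically one.

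If all $X_j[\kappa]$ were divergence-free, Liouville's formula would make the Taylor series of the determinant equal to one. This is a contradiction in both cases.

*Step 3: all Fourier modes occur.* Let $\mathcal W$ be the complex Lie algebra generated by the $X_j[\kappa]$. It is translation-invariant, so it contains the Fourier components of its elements. Through $X_1$, it contains every divergence-free mode of nonzero frequency.

Call $\nu$ *full* if $e_\nu\xi\in\mathcal W$ for all $\xi\in\mathbb C^d$. A nonzero frequency is full as soon as $\mathcal W$ contains one mode of that frequency with nonzero divergence. By Step 2, some $\nu\neq0$ is full.

If $\omega$ is not parallel to $\nu$, choose $\xi\perp\omega-\nu$ with $\xi\cdot\nu\ne0$. Then

$$\nabla\cdot[e_{\omega-\nu}\xi,\ e_\nu\nu]=-|\nu|^2(\xi\cdot\nu)\,e_\omega\ne0,$$

so $\omega$ is full. Applying this twice reaches every nonzero frequency. Identity (3), used in each coordinate, supplies the constant fields. Since $\mathcal W$ lies in the complexification of $\mathcal V$, the lemma follows. □

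### B.3 SCORE COMPONENTS AND COORDINATES

**Lemma 9.** *For every trigonometric polynomial $\psi$ and all $i,j$, the fields $\psi s_jD_i$ and $\psi x_jD_i$ belong to $\mathcal V$.*

*Proof.* Suppose $z\cdot D\in\mathcal V$. Fix $\omega\in\mathbb Z^d$ and put $F=D_iz-\mathrm i(\nu\cdot z)\mathbf e_i$. Direct calculation gives

$$\big[e_{\omega-\nu}D_i,\,[e_\nu D_i,\,z\cdot D]\big]
=e_\omega\Big((\mathrm i\nu_iF+D_iF)\cdot D-\mathrm i\big((\omega-\nu)\cdot F\big)D_i\Big).$$

This is a polynomial in $\nu$, with quadratic part $2\nu_i(\nu\cdot z)e_\omega D_i$. By Lemmas 7 and 8, its values on $\mathbb Z^d$ lie in the complexification of $\mathcal V$. So do its coefficients. Hence $\psi z_jD_i\in\mathcal V$ for all $\psi,i,j$.

By (13) and (15), every $U_0\cdot D$ belongs to $\mathcal V$. First take $z=Bs$. Since $d\ge2$, each $s_j$ is a component of some $Bs$, which gives the first claim. For the second, take $z=x_j\sin y_2\,\mathbf e_1$ and $z=x_j\cos y_2\,\mathbf e_1$, and use $\sin^2y_2+\cos^2y_2=1$. □

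### B.4 THE BASIC PROGRAMS

A *generator* is a field $\psi zD_i$, where $z$ is $1$ or a letter, and $\psi$ is a product of at most two factors from $\{\cos y_i,\sin y_i\}$. It is *basic* if $z$ contains no derivative of $s$. There are finitely many basic generators. For each of them, Lemmas 8 and 9 give programs with logarithms

$$\pm\theta\eta\,\psi zD_i+\mathcal R_2.\tag{16}$$

We also need translations over many wavelengths. Take a program with logarithm $\pm\eta D_i+\mathcal R_9$, and follow it with the phase shift $\mp\eta\mathbf e_i$. Since $D_i$ and $\partial_{y_i}$ commute, the result has logarithm $\pm\eta^7P_i+\mathcal R_9$. This is divisible by $\eta^8$, because $P_i$ is divisible by $\eta$. Repeating it $\eta^{-7}$ times gives logarithm

$$\pm P_i+\mathcal R_2.\tag{17}$$

We now fix $r$ large enough for the finitely many programs (16) and (17). This choice depends only on $d$ and the method.

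## C A BLOCK OF ARBITRARY ACCURACY

Fix $q\geq r+6$ and an integer $K\ge2$. All formal calculations in this appendix are modulo $\eta^K$. Letters $T^aP^\gamma s_j$ with $a+|\gamma|\ge K$ then vanish. Let $\mathcal X$ be the finite set of the remaining generators.

Let $\mathfrak g$ be the Lie algebra over $\mathcal C[\eta]$ generated by the fields $\eta X$, $X\in\mathcal X$. Bracketing with $T$ or $P_i$ preserves $\mathfrak g$, as one checks on the generators and on $\mathcal C$. Define

$$\mathfrak h=\mathfrak g+\{cT\}+\sum_i\mathbb RP_i,\qquad \mathfrak i=\eta\mathfrak g+\{\eta cT\},$$

where $c$ ranges over polynomials in $\eta$ with coefficients depending only on $\varrho$. Then $\mathfrak h$ is a nilpotent Lie algebra and $\mathfrak i$ is an ideal. For elements of $\exp\mathfrak h$, write $W\equiv W'$ if their logarithms differ by an element of $\mathfrak i$. By BCH, this relation respects products.

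### C.1 REMAINDERS ARE SMALL COMBINATIONS OF BRACKETS

**Lemma 10.** $\mathcal R_2\subset\mathfrak i$.

*Proof.* For arbitrary functions $f$ and $g$, the derivative terms cancel in the identity

$$[f\cos y_i\,D_i,\ g\sin y_i\,D_i]-[f\sin y_i\,D_i,\ g\cos y_i\,D_i]=2fg\,D_i.\tag{18}$$

Let $\mathfrak m$ be a product of $e$ of the remaining letters, and let $\sigma\in\{1,\cos y_i,\sin y_i\}$. We claim that $\sigma\mathfrak mD_i$ is a real combination of brackets of $e+1$ generators. For $e=0$ it is a generator. To append a letter $z$, apply (18) with $f=\mathfrak m$ and $g=\sigma z$. The second entry of each bracket is then a generator, and the first is covered by induction.

Thus $\eta^{e+1}\mathfrak mD_i\in\mathfrak g$. Each corresponding term of $\mathcal R_2$ carries at least $\eta^{e+2}$, so it lies in $\eta\mathfrak g$. The $T$ component lies in $\mathfrak i$ by definition. □

The programs (14), (16) and (17) are therefore congruent to $e^{\varrho T}$, $e^{\pm\theta\eta\psi zD_i}$ and $e^{\pm P_i}$, respectively.

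### C.2 DERIVATIVES OF THE SCORE

Time cannot be reversed. The next lemma shows that we can still act with any derivative of the score taken at the *starting* time of a block.

**Lemma 11.** *For every $X\in\pm\mathcal X$ and every integer $l\ge0$, there are a program $W$ with parameter $\theta>0$ and an integer $l'\ge l$ such that*

$$e^{l\varrho T}\,W\equiv e^{\theta\eta X}\,e^{l'\varrho T}.$$

*Proof.* If $X$ does not involve the score, it commutes with $T$, and (16) suffices. Otherwise $X=\pm\psi\,(T^aP^\gamma s_j)D_i$. Modulo $\eta^K$, the expression

$$z_{n,\xi}=e^{n\varrho T+\xi\cdot P}s_j=\sum_{a',\gamma'}\frac{(n\varrho)^{a'}\xi^{\gamma'}}{a'!\,\gamma'!}\,T^{a'}P^{\gamma'}s_j$$

is a polynomial in $(n,\xi)$ of degree less than $K$. Interpolation on the grid $\{l,\dots,l+K-1\}\times\{0,\dots,K-1\}^d$ gives real constants $w_{n,\xi}$ such that

$$\varrho^{-a}\sum_{n,\xi}w_{n,\xi}\,z_{n,\xi}=\pm T^aP^\gamma s_j.$$

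For each $n$ in increasing order, run through all $\xi$ with $w_{n,\xi}\ne0$. Using (16) and (17), apply a program congruent to

$$e^{\xi\cdot P}\exp\big(\theta\eta\varrho^{-a}w_{n,\xi}\,\psi s_jD_i\big)\,e^{-\xi\cdot P}.$$

Wait once after finishing each value of $n$. For the resulting program $W$, moving all time shifts to the right gives

$$e^{l\varrho T}W\equiv\prod_{n,\xi}\exp\big(\theta\eta\varrho^{-a}w_{n,\xi}\,\psi z_{n,\xi}D_i\big)\;e^{(l+K)\varrho T}.$$

If $z,z'$ are two of the $z_{n,\xi}$, they do not depend on $y$, and hence

$$[\eta\psi zD_i,\ \eta\psi z'D_i]=\eta^8\psi^2\,(zP_iz'-z'P_iz)\,D_i.$$

Each term has at most six letters, so this bracket lies in $\mathcal R_2\subset\mathfrak i$. This is the reason for the exponent $6$ in Appendix A.1. The factors in the product therefore commute modulo $\mathfrak i$, and their exponents sum to $\theta\eta X$. □

### C.3 CANCELLING ALL ERRORS

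**Proposition 12.** *For small $\eta$ there is an integer $L=O(\eta^{-r})$ with the following property. For each starting time $t_0\in[0,1]$ and each $L'\in\{L,L+1\}$, some program of $L'$ steps has an $x$ component that differs by $\widetilde O(\eta^K)$ from the exact flow of (4) over $[t_0,t_0+L'h]$. The estimate includes derivatives in $(x,y)$, is uniform in $t_0$, and holds for every admissible $s$. The program and its parameters do not depend on $s$, and the parameters lie in a fixed compact set.*

*Proof.* Let $\mathfrak f$ be the free nilpotent real Lie algebra of step $K$ on symbols $\widehat X$, $X\in\mathcal X$. It is finite-dimensional. The assignment $\widehat X\mapsto\eta X$ defines a surjective homomorphism

$$\pi:\mathfrak f\otimes\mathcal C[\eta]\longrightarrow\mathfrak g.$$

*A regular loop.* By Chow's theorem (1939), if elements of the Lie algebra of a connected Lie group generate that algebra, then their one-parameter subgroups generate the group. Thus $\exp\mathfrak f$ is covered by the images of countably many smooth maps

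$$(\theta_1,\dots,\theta_n)\longmapsto e^{\theta_1\widehat X_1}\cdots e^{\theta_n\widehat X_n}.$$

By Sard's theorem, one of them has a surjective derivative somewhere. Surjectivity is an open condition, so we may assume that all coordinates of that point are nonzero. Append the inverse product, with its own parameters, and absorb signs into the generators. We obtain $X_1,\dots,X_M\in\pm\mathcal X$ and $\theta^0\in(0,\infty)^M$ such that

$$G(\theta)=\log\big(e^{\theta_1\widehat X_1}\cdots e^{\theta_M\widehat X_M}\big)$$

satisfies $G(\theta^0)=0$ and has a surjective derivative at $\theta^0$.

*The numerical loop.* Apply Lemma 11 successively to $X_1,\dots,X_M$, starting with $l=0$. This gives a program $W(\theta)$ such that

$$W(\theta)\equiv e^{\pi(G(\theta))}e^{l\varrho T}$$

for some $l$. Let $L$ be its number of steps, which does not depend on $\theta$. Appending one idle step preserves the congruence, since the logarithm of that step lies in $\mathcal R_2$. We treat both lengths $L'$ together.

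The exact time advance is $e^{\tau T}$, where $\tau=L'\varrho\eta^r$. By (14), (16) and (17), $\tau$ is a polynomial in $\eta$ with constant term $l\varrho$. In particular, $L=O(\eta^{-r})$. The map $W(\theta)e^{-\tau T}$ fixes $t$, so its logarithm has no $T$ component. Consequently,

$$\log\big(W(\theta)e^{-\tau T}\big)=\pi\big(G(\theta)+\eta E\big)\tag{19}$$

for some $E\in\mathfrak f\otimes\mathcal C[\eta]$.

*The target.* The exact flow over the same time is $V=\exp(\tau T+\tau\eta^6v\cdot D)$. Since $\eta^6v\cdot D\in\mathcal R_2$, we likewise have

$$\log\big(Ve^{-\tau T}\big)=\pi(\eta E')\tag{20}$$

for some $E'\in\mathfrak f\otimes\mathcal C[\eta]$.

*Matching the two.* The elements $E$ and $E'$ are $\mathfrak f$-valued polynomials in $\eta$, with coefficients smooth in $(t,\varrho,\theta)$. They contain no score symbols. At the actual values of $\eta$ and $\varrho$, consider the finite-dimensional equation

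$$G(\theta)+\eta\,(E-E')(t_0,\varrho,\theta,\eta)=0.\tag{21}$$

By the implicit function theorem, it has a solution $\theta=\theta^0+O(\eta)$ for small $\eta$. This holds uniformly for $(t_0,\varrho)\in[0,1]\times[\frac12,1]$.

Now fix an admissible score. Expand the right sides of (19) and (20) in the images of a fixed basis of brackets of $\mathfrak f$. They become actual vector fields, both tangent to the slices of constant $t$. By (21), they agree on the slice $t=t_0$, and so do their flows. These flows approximate $W(\theta)e^{-\tau T}$ and $Ve^{-\tau T}$ to within $\widetilde O(\eta^K)$, by Lemma 6. The final time shift does not affect $x$, which proves the proposition. □

## D GLOBAL CONVERGENCE

### D.1 THE SAMPLER MAP

*Proof of Theorem 1.* Choose $q\ge r+6$ so that $(r+6)/(q+6+r)<\varepsilon$, and put

$$K=q+(k+3)(q+6+r).$$

For large $N$ we have $N\ge L^2$, so $N$ is a sum of terms equal to $L$ or $L+1$. Divide the grid into blocks of these lengths and use Proposition 12 on each. Start with phase zero. Every later phase is then determined by the programs, independently of $s$ and of the particle.

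At the active time of each pulse, (10) with $y=x/\ell+\phi$ defines a skew field of $x$. Multiply it by $\chi(x/\log^2N)$, where $\chi$ is smooth, compactly supported and equal to one on the unit ball. Also multiply it by a smooth time bump with values in $[0,1]$, equal to one at the active time and supported within $N^{-k-3}$ of it. For large $N$, the bumps are disjoint and meet no other stage time. Their sum defines $A_N$.

By (10),

$$|A_N|+|\nabla_xA_N|\le C\,\frac{\ell}{h}\log^2N\le C'\eta^{-(r+6)}\log^2N,$$

with constants independent of $s$. This gives (7). By (11), the increments $hw$, including the cutoff, have global Lipschitz constant $o(1)$. Implicit steps are therefore uniquely defined for large $N$.

We first ignore the spatial cutoff. Let $\Psi_j$ and $\Phi_j$ be the numerical and exact maps over block $j$, and let $\Delta_j$ be its duration. Substituting $y=x/\ell+\phi$ costs a factor $\ell^{-1}$ in first derivatives. Proposition 12 gives

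$$\|\Psi_j-\Phi_j\|_{C^1(|x|\le\log^2N)}\le N^{-k-3}(\log N)^C.\tag{22}$$

We have $|\nabla\Phi_j|\le e^{C\Delta_j}$ and $\sum_j\Delta_j=1$. On the same ball, $|\nabla^2\Phi_j|\le(\log N)^C$. Exact trajectories that start in $|x|\le\log N$ remain in $|x|\le C\log N$.

There are at most $N$ blocks. Induction using (22) bounds the position error at every block boundary by $N^{-k-2}(\log N)^C$. The Jacobians of corresponding blocks, evaluated along the two trajectories, then differ by at most $N^{-k-2}(\log N)^C$. Their partial products are bounded, so telescoping gives

$$\|\Psi_N^s-\Phi^s\|_{C^1(|x|\le\log N)}\le N^{-k-1}(\log N)^C.\tag{23}$$

By Lemma 6(d), all intermediate states and stages also remain in $|x|\le C\log N$. They never meet the cutoff, so (23) holds for $A_N$ and proves (8). □

### D.2 WASSERSTEIN DISTANCE AND TOTAL VARIATION

*Proof of Corollary 2.* Let $\Omega=\{|x|\le\log N\}$. The mass $\mu_0(\Omega^c)$ decays faster than every power of $N$. By (7) and the size of the support, the gauge velocity is bounded by $CN$. The discrete Grönwall inequality gives $|\Psi_N^s(x)|\le C(|x|+N)$ for all $x$. Couple the two laws through the same initial point. Using (23) on $\Omega$ and this bound outside it proves the $W_2$ estimate.

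For total variation, put $\Theta=(\Phi^s)^{-1}\circ\Psi_N^s$. The first two derivatives of $(\Phi^s)^{-1}$ grow at most polynomially, so (23) gives $\|\Theta-\mathrm{id}\|_{C^1(\Omega)}=O(N^{-k})$. For large $N$, all maps $(1-a)\,\mathrm{id}+a\Theta$ with $a\in[0,1]$ are injective on the convex set $\Omega$ and have determinant $1+O(N^{-k})$. If $f$ is the density of $\mu_0$, changing variables gives

$$\mathrm{TV}(\Theta_\#\mu_0,\mu_0)\le\mu_0(\Omega^c)+\int_\Omega\big|f-(f\circ\Theta)\det\nabla\Theta\big|\,dx\le\mu_0(\Omega^c)+CN^{-k}\|f\|_{W^{1,1}}.$$

Pushing forward by $\Phi^s$ preserves total variation. The last assertion of the corollary follows from (6) and uniqueness for the continuity equation with a Lipschitz velocity. □

### D.3 APPROXIMATE SCORES

*Proof of Proposition 3.* (a) The gauge velocity is bounded by $CN$ and is nonzero for a total time of at most $2N^{-k-2}$. Apply Grönwall's inequality with the Lipschitz constant of $v$.

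(b) Ignore the cutoff at first. Consider a segment of a block run with the score $s$. Its output satisfies $x_{\rm out}=\ell(y_{\rm out}-\phi_{\rm out})$. The columns of its physical Jacobian are therefore $D_iy_{\rm out}$, which equal $\mathbf e_i+\widetilde O(\eta)$ by Lemma 6(d).

The map between any two operation boundaries consists of full blocks and at most two such segments. By (22), it has a Lipschitz constant bounded independently of $N$ on every ball of radius $O(\log N)$.

Replacing $s$ by $\tilde s$ changes the output of one operation by at most $ChN^\varepsilon\delta$, by (7) and the Lipschitz bound on $hw$. Telescope over the operations, propagating each change with the maps for $s$. By induction, the two trajectories stay within $CN^\varepsilon\delta\le C$ of each other. Both remain in a ball of radius $O(\log N)$, where the cutoff is inactive. Adding (8) completes the proof. □

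### D.4 CONSTANT MATRICES AND OTHER TARGETS

*Proof of Proposition 4.* Here $s=-x/(2-t)$. Since $x\perp Ax$, an Euler step from time $t$ satisfies

$$|x^+|^2\ge\Big(1-\frac{h}{2(2-t)}\Big)^2|x|^2\ge\frac{2-t-h}{2-t}\Big(1+\frac{h^2}{16}\Big)|x|^2.$$

The final second moment is thus at least $d(1+h/16)$, whereas that of $p_1$ is $d$. The reverse triangle inequality gives

$$W_2\ge\sqrt d\,\big(\sqrt{1+h/16}-1\big)\ge\frac{\sqrt d\,h}{33}.\qquad\square$$

*Proof of Proposition 5.* Put $\tilde v=\tilde\alpha x+\tilde\beta s$. In Proposition 12, the target enters only through (20), which requires only that $\eta^6\tilde v\cdot D\in\mathcal R_2$. This holds because each term of $\tilde v$ has one letter. The flow of $\tilde v$ also satisfies the bounds used in Appendix D.1, so the same proof applies. □
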